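# Limits of Threshold Policies for Carrier Sensing in Linear Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a long line of identical CSMA nodes with perfect capture, the optimal sensing range is known to follow a threshold policy: it is small at low activation rates and collision-free at high rates. We determine how far this result extends on saturated lines with a fixed hop length. For arbitrary node-dependent rates, no sensing range gives more than $3/2$ times the total throughput of the smallest collision-free range. For nearest-neighbor traffic and interference range at least four, examples with widely spread rates show that $3/2$ is sharp and that no bounded number of thresholds improves this guarantee. Staying within 2% of the optimum can even require a number of thresholds linear in the network size. For long lines of identical nodes with exponential or constant packet lengths, we show that the threshold is caused by capture. We locate it for every positive capture probability, asymptotically in the interference range, and prove that without capture the smallest collision-free range is optimal at every activation rate.

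## 1 Introduction

Under carrier sense multiple-access (CSMA), a node starts a transmission only if no node within its sensing range is active. A short range leaves *hidden nodes*, which are not sensed but do disturb the receiver [11]. A long range creates *exposed nodes*, which are silenced although they are harmless. The sensing range should balance these two losses.

Van de Ven, Janssen and van Leeuwaarden [12, 13] solved this problem for an infinite line with nearest-neighbor traffic, interference range $\eta$ and common activation rate $\sigma$. The optimal sensing range lies in $[\eta-1,\eta+1]$. It moves from $\eta-1$ to the collision-free value $\eta+1$ as $\sigma$ crosses a short interval near $\tau e^\tau/\eta$, where $\tau=(\sqrt5-1)/2$. Their simulations suggested that such a policy remains optimal in more complex linear networks.

We examine two assumptions behind this result. The first is that all nodes have the same rate. Without it, we prove that the collision-free range still attains two thirds of the optimal total throughput. For nearest-neighbor traffic and $\eta\ge3$, we construct lines on which the optimal range runs through any prescribed sequence from $\{\eta-1,\eta+1,\eta+2,\dots,2\eta\}$, each time winning by a factor of almost $3/2$ or more. In the worst case, a bounded number of thresholds is therefore no better than none.

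The second assumption is perfect capture, under which a reception survives all interference that begins after it does. We let it survive with probability $c$. For identical nodes and exponential or constant packet lengths, the threshold persists for every $c>0$ and disappears at $c=0$.

Our model is that of Boorstyn and Kershenbaum [2]. Without capture, the throughput depends on the dynamics as well as on the stationary distribution. Earlier work on this case gives computational procedures for finite networks [3, 10], or exact results for a four-node segment together with approximations for longer lines [9]. Designs that exclude all hidden nodes are studied in [4, 6], and our results give the exact worst-case cost of this choice in our model. That a less restrictive system may perform worse recalls Braess's paradox, which was studied for equilibria of wireless games in [5]. Our proof of the bound $3/2$ adapts the familiar technique of switching components in a pair of matchings (see e.g. [7]).

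Section 2 describes the model and Section 3 states the results. Section 4 develops the throughput bounds, Section 5 discusses the assumptions, and Section 6 contains the remaining proofs.

## 2 Model description

Consider nodes $1,\dots,n$ on a line, all saturated. Fix integers $1\le m\le\eta$. A packet from node $v$ is addressed to $v+m$ with probability $\psi$, and to $v-m$ otherwise. We write $\psi_{vw}$ for the probability of destination $w$. Destinations beyond the ends of the line only receive. We call
$$R=\eta+m$$
the *collision-free range*.

Node $v$ makes attempts according to a Poisson process of rate $\sigma_v=a_v\sigma$, where $a_v\ge0$ is its *weight*. An integer weight may be read as the number of stations at site $v$. The line is *uniform* if all weights are 1. An attempt becomes a transmission if no node within distance $\beta$ of $v$, including $v$, is active. Here $\beta\in\{0,1,\dots\}$ is the sensing range. Transmission times are independent copies of a random variable $T>0$ with mean 1.

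A set $I$ of nodes is *$\beta$-feasible* if its elements are more than $\beta$ apart. The system is a loss network, and the set of active nodes has stationary distribution
$$\pi_\beta(I)\propto\prod_{v\in I}\sigma_v,\qquad I\ \text{ $\beta$-feasible}.\tag{1}$$
This holds for every distribution of $T$. Given $I$, the residual transmission times are independent with density $\mathbb P(T>t)$; see [2, 14].

The hidden nodes of a transmission from $v$ to $w$ form the set
$$H_{vw}=\{u:\ |u-v|>\beta,\ |u-w|\le\eta\}.$$
The transmission fails if a hidden node is active at its start. It succeeds if the hidden nodes are silent throughout. In the remaining case it succeeds with the *capture probability* $c\in[0,1]$. Put $\bar c=1-c$. The model of [12] is the uniform line with $m=1$, $c=1$ and exponential $T$.

The throughput $\Theta(\beta,\sigma)$ is the total rate of successful transmissions. To bound it, cut a set $I$ at every gap larger than $R$. We call the pieces *runs* and denote their number by $r(I)$. Also let
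$$f(I)=\sum_{v\in I}\sum_{w=v\pm m}\psi_{vw}\,\mathbf 1\{\text{no node of }I\setminus\{v\}\text{ is within distance }\eta\text{ of }w\}.$$

**Proposition 1.** *Let $Q_{vw}(t)$ be the probability that $H_{vw}$ is silent throughout $[0,t]$ in the stationary network formed by the nodes at distance more than $\beta$ from $v$. Then*
$$\Theta(\beta,\sigma)=\sum_v\sum_{w=v\pm m}\psi_{vw}\,\pi_\beta(v\in I)\,\big[c\,Q_{vw}(0)+\bar c\,\mathbb E\,Q_{vw}(T)\big].\tag{2}$$
*Consequently, for $I\sim\pi_\beta$,*
$$\Theta(\beta,\sigma)\le\mathbb E f(I)\le\mathbb E\,r(I).\tag{3}$$
*The first inequality is an equality if $c=1$. If $\beta\ge R$, then $\Theta(\beta,\sigma)=\mathbb E|I|$ for all $c$.*

*Proof.* Poisson attempts see the stationary state. By (1), node $v$ therefore starts transmissions at rate $\pi_\beta(v\in I)$. At such a start, the nodes at distance more than $\beta$ from $v$ are in the stationary state of the reduced network. They evolve as that network until $v$ finishes, which gives (2).

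Replacing $Q_{vw}(T)$ by the larger quantity $Q_{vw}(0)$ turns (2) into $\mathbb Ef(I)$. Since $m\le\eta$, every node in $(v,v+R]$ is within distance $\eta$ of $v+m$. So only the last node of a run contributes to $f$ when sending right, and only the first when sending left. Hence $f\le r$. For $\beta\ge R$ there are no hidden nodes. ∎

## 3 Main results

All theorems are proved in Section 6.

### 3.1 Unequal activation rates

We first bound what can be gained by tuning the sensing range.

**Theorem 1.** *For all weights, all $c$ and $T$, and all $\beta$ and $\sigma$,*
$$\Theta(\beta,\sigma)\le\tfrac32\,\Theta(R,\sigma).$$
*Moreover, $\Theta(\beta,\sigma)\le\Theta(R,\sigma)$ whenever $\beta\ge2R-1$.*

For $m=1$, some range of at most $2\eta$ is thus always optimal. The next result shows that neither $3/2$ nor $2\eta$ can be lowered.

**Theorem 2.** *Let $m=1$, $\eta\ge3$ and $\varepsilon>0$. Let $\beta_1,\dots,\beta_k$ be any sequence in $\{\eta-1\}\cup\{\eta+1,\dots,2\eta\}$. There are a weighted line and rates $s_1<\dots<s_k$ such that, for all $c$ and $T$,*
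$$\Theta(\beta_i,s_i)\ge\left(\tfrac32-\varepsilon\right)\Theta(\beta,s_i)\qquad\text{for all }i\text{ and all }\beta\ne\beta_i.$$

A range above $R$ prevents no further collisions. It can nevertheless help, by forbidding a sparse configuration that would otherwise crowd out a denser one.

A *policy* for a given network assigns a range $\beta(\sigma)$ to each $\sigma>0$. It has *at most $k$ thresholds* if $(0,\infty)$ splits into at most $k+1$ intervals on which it is constant. It is *$\gamma$-optimal* if $\Theta(\beta(\sigma),\sigma)\ge\gamma\max_\beta\Theta(\beta,\sigma)$ for all $\sigma$. Applying Theorem 2 to an alternating sequence gives the following.

**Corollary 1.** *The constant policy $\beta=R$ is $\frac23$-optimal on every weighted line. For $m=1$, $\eta\ge3$, any $\gamma>\frac23$ and any $k$, there is a weighted line that admits no $\gamma$-optimal policy with at most $k$ thresholds.*

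For fixed $\eta$ and perfect capture, we also determine the order of the number of thresholds needed for near-optimality.

**Theorem 3.** *(i) If $c=1$, every weighted line with $n$ nodes has a $1$-optimal policy with at most $4R^2n$ thresholds.*

*(ii) Let $m=1$ and $\eta\ge4$, with $c$ and $T$ arbitrary. For all sufficiently large $n$, there is a weighted line with $n$ nodes on which every $0.98$-optimal policy needs at least $\lfloor n/(200\eta)\rfloor$ thresholds.*

### 3.2 Imperfect capture

We now return to the uniform line. For given $\sigma$, we write $\beta^*=\beta$ if $\beta$ is the unique maximizer of $\Theta(\cdot,\sigma)$ for all sufficiently large $n$. We use the condition
$$\mathbb E\,e^{-aT}\le\frac1{1+a}\qquad\text{for all }a>0,\tag{4}$$
which holds for exponential and for constant transmission times.

**Theorem 4.** *On the uniform line with $c=0$ and $T$ satisfying (4), we have $\beta^*=\eta+m$ for every $\sigma>0$. If successful packets are counted in proportion to their length, the same holds for every distribution of $T$.*

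A light-traffic calculation explains why $c=0$ is critical. Inside $[\eta-m,\eta+m]$, lowering $\beta$ by one removes two blocking nodes and creates one hidden node. To first order, each blocking node costs a fraction $\sigma$ of the attempts. The hidden node costs $(2-c)\sigma$, because it may be active at the start or activate later, as in ALOHA [1]. At $c=0$ these effects cancel. Theorem 4 says that the remaining terms always favor the collision-free range.

For general $c$, define
$$g(x)=\frac1{1+x}+\frac1{(1+x)^2},\qquad \tau_c=\frac{2}{\sqrt{9-4c}-1}-1,$$
so that $g(\tau_c)=2-c$. Let $s(t)=(e^t-1)e^{(\eta-m)t}$, and put
$$\sigma_-=s\Big(\frac{\tau_c}{\eta+25m^2}\Big),\qquad \sigma_+=s\Big(\frac{\tau_c}{\eta-m}\Big).$$

**Theorem 5.** *On the uniform line with $0<c\le1$, $m<\eta$ and $T$ satisfying (4),*
$$\beta^*=\begin{cases}\eta-m&\text{if }\sigma\le\sigma_-,\\ \eta+m&\text{if }\sigma\ge\sigma_+.\end{cases}$$

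For fixed $m$ and $\eta\to\infty$, the definitions give
$$\sigma_\pm=\frac{\tau_ce^{\tau_c}}{\eta}\big(1+\mathcal O(\eta^{-1})\big),$$
uniformly in $c$. Here $\tau_1=(\sqrt5-1)/2$ recovers the constant of [12], while $\tau_c\sim c/3$ as $c\downarrow0$.

## 4 Silent periods and throughput bounds

The only dynamic quantity in (2) is $Q_{vw}$. We bound it in terms of (1).

**Proposition 2.** *In a stationary network, let $H$ be a set of nodes with total attempt rate $a>0$. Let $P_j$ be the probability that exactly $j$ nodes of $H$ are active. The probability $Q(t)$ that $H$ is silent throughout $[0,t]$ satisfies*
$$P_0-P_1t\ \le\ Q(t)\ \le\ P_0-P_1\frac{1-e^{-at}}a.$$

*Proof.* Silent periods of $H$ end at rate $\sum_{u\in H}\sigma_u\,\mathbb P(H\text{ silent},\ u\text{ not blocked})$. By (1) this equals $P_1$, so silent periods also begin at rate $P_1$.

Now $P_0-Q(t)$ is the expected number of silent periods that begin in $(0,t]$ and are still in progress at $t$. This is at most $P_1t$. A period that begins at time $y$ certainly lasts until $t$ if $H$ makes no attempt in $(y,t]$. By the strong Markov property of the attempt processes, this has probability $e^{-a(t-y)}$. Hence $P_0-Q(t)\ge\int_0^tP_1e^{-a(t-y)}\,dy$. ∎

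Our examples use rates $\sigma_v=W^{e_v}$ with $W\to\infty$, all other nodes having weight zero. We call $e_v$ the *exponent* of $v$ and $\sum_{v\in I}e_v$ the *mass* of $I$. A $\beta$-feasible set of maximum mass is *dominant*.

**Proposition 3.** *Fix $\beta$ and the exponents, and let $W\to\infty$. Then*
$$\Theta\le\max\{f(I):I\text{ dominant}\}+o(1).$$
*If $I_0$ is a union of runs of every dominant set, then $\Theta\ge f(I_0)-o(1)$. Both bounds are uniform in $c$ and $T$.*

*Proof.* The distribution (1) concentrates on the dominant sets, so (3) gives the upper bound. For a pair $(v,w)$ counted in $f(I_0)$, both $\pi_\beta(v\in I)$ and $P_0=Q_{vw}(0)$ tend to 1. By Proposition 2, the bracket in (2) is at least $P_0-P_1\ge2P_0-1$. ∎

Next consider the uniform line. Let $\lambda=\lambda(\beta)>1$ solve $\lambda^\beta(\lambda-1)=\sigma$, and put
$$\mu=\lambda-1,\qquad \ell=\ln\lambda,\qquad M=\beta+1+\frac1\mu,\qquad h=(\eta+m-\beta)^++(\eta-m-\beta)^+.$$
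Thus $h$ is the number of hidden nodes of a transmission away from the boundary.

**Proposition 4.** *On the uniform line, under (4), every limit point of $\Theta(\beta,\sigma)/n$ as $n\to\infty$ lies between*
$$L(\beta)=\frac{\lambda^{-h}}M\big(1-\bar c\,(\lambda^h-1)\big)\quad\text{and}\quad U(\beta)=\frac{\lambda^{-h}}M\Big(1-\bar c\,\frac{h\mu}{1+h\sigma}\Big).$$

*Proof.* The partition function of $i$ consecutive nodes satisfies
$$Z_i\sim\frac{\lambda^{i+\beta+1}}{(\beta+1)\lambda-\beta}\qquad(i\to\infty);$$
see [8] and [12, Propositions 1 and 3]. Let the distance from $v$ to both ends tend to infinity. Then
$$\pi_\beta(v\in I)=\sigma Z_{v-\beta-1}Z_{n-v-\beta}/Z_n\to1/M.$$

The reduced network consists of two independent segments. Any $j$ nodes at the end of a long segment are silent with probability $Z_{i-j}/Z_i\to\lambda^{-j}$. For $H=H_{vw}$ this gives $P_0\to\lambda^{-h}$.

Given that $H$ is silent, a node of $H$ is unblocked if the first $\beta$ nodes beyond $H$ on its side are silent. This has limiting probability $\lambda^{-\beta}$. Hence $\liminf P_1/P_0\ge h\sigma\lambda^{-\beta}=h\mu$.

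By Proposition 2 and (4), the bracket in (2) lies between $P_0-\bar c(1-P_0)$ and $P_0-\bar cP_1/(1+h\sigma)$. Averaging over $v$ completes the proof. ∎

Since $\Theta\le n/(\beta+1)+1$, only finitely many ranges can compete with a given one as $n\to\infty$. Therefore
$$L(\beta)>U(\beta')\ \text{ for all }\beta'\ne\beta\quad\Longrightarrow\quad\beta^*=\beta.\tag{5}$$
To compare ranges, we follow [12] in treating $\beta$ as a real variable in these formulas.

**Proposition 5.** *We have*
$$\ell'=-\frac\ell M\ge-\ell^2,\qquad M'=1+\frac{\lambda\ell}{\mu^2M}\in(1,2],\tag{6}$$
*and $\beta\ell$ increases with $\beta$. For all $k\ge0$,*
$$\frac{M(\beta+k)}{M(\beta)}\le1+k\ell\,g(\beta\ell),\qquad \ell=\ell(\beta).\tag{7}$$

*Proof.* Put $q=1-e^{-\ell}$, so that $q\le\ell\le\mu$ and $M=\beta+1/q$. Differentiating $\ln\mu+\beta\ell=\ln\sigma$ gives the identities in (6). Moreover $1/M\le\ell$, and
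$$M'=1+\frac{\ell/\mu}{1+\beta q}\le1+\frac1{1+\beta q}.$$
Since $\ell$ decreases, both $\beta\ell=\ln(\sigma/\mu)$ and $q/\ell$ increase. So does their product $\beta q$. The last bound, evaluated at $\beta$, therefore bounds $M'$ on all of $[\beta,\infty)$. This gives $M(\beta+k)/M(\beta)\le1+kq\,g(\beta q)$. Finally $q\,g(\beta q)\le\ell\,g(\beta\ell)$, because $xg(x)=1-(1+x)^{-2}$ is increasing. ∎

## 5 Discussion and outlook

The threshold policy of [12] depends on both equal rates and capture. The collision-free range is more robust. It loses at most one third of the optimal throughput on any weighted line, and nothing in the setting of Theorem 4.

### 5.1 The role of the assumptions

The weights in Theorems 2 and 3 span many orders of magnitude. These are worst-case results, and they do not exclude a threshold policy for mildly irregular lines. Zero weights are not essential, since sufficiently negative exponents give the same dominant sets.

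Irregular spacing alone already makes ranges above $R$ useful. Give weight 1 to the five nodes of Case 2 in Section 6.2. The partition function is $1+5\sigma+6\sigma^2+\sigma^3$ at range $R$, and $1+5\sigma+5\sigma^2+\sigma^3$ at the larger range $b$. Deleting a two-node state raises $\mathbb E|I|$ exactly when $\mathbb E|I|>2$. So $b$ beats $R$ as soon as $\sigma>1+\sqrt2$.

When packets are counted regardless of length, Theorem 4 needs some condition like (4). If $T\to0$ in probability while $\mathbb ET=1$, Proposition 2 gives $\mathbb EQ(T)\to P_0$, and the perfect-capture throughput is recovered.

### 5.2 Future work

We have not determined the optimal range inside $(\sigma_-,\sigma_+)$ for $0<c<1$. It is also open how the constant $3/2$ improves when the ratios of the weights are bounded, and what replaces it in the plane. The proof of Theorem 1 relies on the ordering of the line.

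## 6 Remaining proofs

### 6.1 Proof of Theorem 1

Let $I\sim\pi_\beta$ and $J\sim\pi_R$ be independent. By Proposition 1, the first claim follows from
$$\mathbb E\,[\,2r(I)-3|J|\,]\le0.$$
For a run $K$ of $I\cup J$, put $i=r(I\cap K)$ and $j=|J\cap K|$. Give the triple $(I,J,K)$ the *score* $2i-3j$. The expectation above is the sum of all scores, each weighted by $\pi_\beta(I)\pi_R(J)$.

We cancel each positive score against negative scores of triples obtained by moving nodes of $K$ between $I$ and $J$. Such moves preserve $I\cup J$. By (1) they also preserve the probability, provided both sets remain feasible. Since $K$ is more than $R$ away from the rest of $I\cup J$, feasibility of $J$ need only be checked inside $K$.

Every gap between consecutive runs of $I\cap K$ contains a node of $J\setminus I$. Hence $i\le j+1$, and the score is at most $2-j$. This leaves two kinds of positive triples.

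*Case 1: $j=0$ and $i=1$, with score 2.* If $K$ is a single node, move it to $J$. The new score is $-3$. Otherwise, move either the first or the last node of $K$ to $J$. This gives two triples, each with score $-1$.

*Case 2: $j=1$ and $i=2$, with score 1.* Here $J\cap K=\{z\}$ and $I\cap K=K\setminus\{z\}$. The neighbors $u_-<z<u_+$ of $z$ in $K$ satisfy $u_+-u_->R$.

Move $u_-$ and $u_+$ to $J$, and $z$ to $I$. The new $J$ is $R$-feasible. The new $I$ is $\beta$-feasible, because two consecutive nodes have been replaced by a node between them. If the new $I\cap K$ has at most two runs, the score is at most $-2$, and we use this triple.

Otherwise the new $I\cap K$ has three runs. Then the predecessor $y_-$ of $u_-$ and the successor $y_+$ of $u_+$ in $K$ both exist, and both are more than $R$ away from $z$. In that event, return to the original triple and move $y_-$ and $y_+$ to $J$. Both sets remain feasible and now $j=3$, so the score is at most $-1$.

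No negative triple is used twice. If it has $j=1$, its origin is found by moving its $J$-node back to $I$. If it has $j=2$, then $z$ is the only node of $K$ between its two $J$-nodes. If it has $j=3$, then $z$ is the middle $J$-node. In the last two cases $z$ determines the origin. This proves the first claim.

Now let $\beta\ge2R-1$, and use the score $|I\cap K|-|J\cap K|$. Both sets are $R$-feasible. So $K$ is either a single common node or alternates between $I\setminus J$ and $J\setminus I$. A positive triple thus has score 1 and the form
$$v_0<z_1<v_1<\dots<z_j<v_j,\qquad v_t\in I,\quad z_t\in J.$$
Exchange $I$ and $J$ on $K$. The $z_t$ lie between $v_0$ and $v_j$, and
$$z_{t+1}-z_t\ge v_{t+1}-v_{t-1}-2R\ge2(\beta+1)-2R>\beta.$$
Both sets therefore remain feasible. The exchange is injective and produces score $-1$. Hence $\mathbb E|I|\le\mathbb E|J|$. ∎

### 6.2 Proof of Theorem 2

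Here $m=1$ and $R=\eta+1$. We first construct a small network that singles out one range.

**Proposition 6.** *Let $\eta\ge3$ and $b\in\{\eta-1\}\cup\{\eta+1,\dots,2\eta\}$. There are a network $G_b$ with at most seven transmitting nodes and exponents in $\{1,\dots,11\}$, and a number $f_b\in\{2,3\}$, such that:*

*(a) at range $b$ there is a unique dominant set, and it has $f=f_b$;*

*(b) no set with $f>\frac23f_b$ is dominant at a range $\beta\ne b$, or feasible at a range $\beta>2R$.*

*In addition, $G_{\eta-1}$ has a unique dominant set at range $R$, and this set has two nodes.*

*Proof. Case 1: $b=\eta+1$.* Take nodes $0,\eta+1,\eta+2$ with exponents $2,2,1$. The set $\{0,\eta+2\}$ has $f=2$, and all other sets have $f\le r\le1$. It is the unique dominant set at range $b$. It is infeasible at larger ranges, and is beaten by $\{0,\eta+1\}$ at smaller ones.

*Case 2: $\eta+2\le b\le2\eta$.* With $p=\lceil b/2\rceil+1$, take nodes
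$$0,\quad p,\quad b+1,\quad p+b,\quad 2b+2$$
with exponents $3,5,3,5,3$. Consecutive nodes are at most $p\le R$ apart. So $I_0=\{0,b+1,2b+2\}$, which has $f=3$ and mass 9, is the only set with more than two runs.

At range $b$, all other feasible sets have mass at most 8. At larger ranges $I_0$ is infeasible. At smaller ranges $\{p,p+b\}$ is feasible and has mass 10.

*Case 3: $b=\eta-1$.* Take the following nodes.

| node | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ | $v_7$ |
|---|---|---|---|---|---|---|---|
| position | $0$ | $\eta+1$ | $\eta+2$ | $2\eta+1$ | $2\eta+2$ | $2\eta+3$ | $3\eta+4$ |
| exponent | 1 | 7 | 11 | 9 | 8 | 7 | 1 |

At range $\eta-1$, nodes $v_1$ and $v_7$ have no conflicts. A feasible set contains at most one of $v_2,v_3$, at most one of $v_4,v_5,v_6$, and not both $v_3$ and $v_4$. The unique dominant set is therefore $I_0=\{v_1,v_3,v_5,v_7\}$, of mass 21. In it, $v_1$ and $v_7$ succeed in both directions, $v_3$ succeeds to the left, and $v_5$ succeeds to the right. So $f(I_0)=3$.

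Any $R$-feasible triple consists of $v_1$, $v_7$ and one of $v_3,v_4,v_5$. Adding $v_2$ or $v_6$ would merge two of its runs. Hence a set with $f>2$ equals $\{v_1,v_7\}\cup X$ for some nonempty $X\subseteq\{v_3,v_4,v_5\}$.

If $X$ contains $v_4$ and another node, each node of $X$ has another active node within distance $\eta-1$ and contributes nothing to $f$. The only candidates for $f>2$ are thus $I_0$ and the three sets with $|X|=1$, which have mass at most 13. None is dominant at $\beta\neq\eta-1$:

- For $\beta\le\eta-2$, the set $\{v_1,v_3,v_4,v_7\}$ is feasible and has mass 22.
- For $\beta\in\{\eta,\eta+1\}$, the set $I_0$ is infeasible, while $\{v_2,v_6\}$ is feasible and has mass 14.
- For $\beta=\eta+2$, only the candidate with $X=\{v_4\}$ is feasible. It has mass 11, while $\{v_3,v_7\}$ has mass 12.
- For $\beta\ge\eta+3$, no candidate is feasible.

Finally, at range $R$ every feasible set other than $\{v_2,v_6\}$ contains at most one of $v_2,\dots,v_6$, and so has mass at most 13. ∎

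To prove the theorem, let block $i$ consist of $N_i$ copies of $G_{\beta_i}$, with all exponents lowered by $12i$. Place all copies more than $2R$ apart, so that $f$ is additive over them. Choose $N_i$ so large that blocks $1,\dots,i-1$ together have at most $\delta N_i$ transmitting nodes. Use these exponents for the weights, and put $s_i=W^{12i}$.

At rate $s_i$, block $i$ has its original exponents. Later blocks have negative exponents and meet no dominant set. For $\beta\le2R$ the copies do not interact, so a dominant set is dominant in each copy. For $\beta>2R$ we use the feasibility statement in (b). Propositions 3 and 6 now give
$$\Theta(\beta_i,s_i)\ge f_{\beta_i}N_i-o(1),\qquad \Theta(\beta,s_i)\le\left(\tfrac23f_{\beta_i}+\delta\right)N_i+o(1)\quad(\beta\ne\beta_i).$$
A finite line has only finitely many inequivalent ranges. It therefore suffices to take $\delta$ small and then $W$ large. ∎

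### 6.3 Proof of Theorem 3

(i) By Theorem 1, only the ranges $0,\dots,2R-2$ matter. For $c=1$, each $\Theta(\beta,\cdot)=\mathbb Ef(I)$ is a ratio of polynomials of degree at most $n$. Two such functions are identical or agree at no more than $2n$ points. Their order can thus change at fewer than $4R^2n$ points. By continuity, a range that is optimal between two consecutive such points is also optimal at them.

(ii) We build a long chain whose dominant set shifts completely each time one more node becomes active. Put $K=50\lfloor n/(200\eta)\rfloor$. Take nodes $x_j$, $|j|<K$, with
$$x_{j+1}-x_j=2,\ \ \eta-1,\ \ 3,\ \ \eta-2\qquad\text{for }j\equiv1,2,3,0\pmod 4,$$
respectively. Then $x_{j+2}-x_j$ equals $\eta+1$ for odd $j$, equals $\eta+2$ for $j\equiv2$, and equals $\eta$ for $j\equiv0$. Also $x_{j+3}-x_j>R$. Give $x_j$ the weight $W^{-|j-1/2|-|j+1/2|}$.

Add $0.36K$ copies of $G_{\eta-1}$, in which a node of exponent $e$ receives the weight $W^{15Ke}$. Separate the chain and the copies by gaps of $2R+1$. This takes $(2.8\eta+3.52)K+\mathcal O(\eta)$ sites, which is at most $4\eta K\le n$ for large $n$.

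Consider the rates $\sigma=W^{2k}$ for integers $0.98K\le k\le K$. Within a copy, the rate adds at most $14K<15K$ to any mass. Every dominant set of a copy is therefore also dominant for the original exponents, and Proposition 6 applies. We need three facts about the chain.

*Range $\eta-1$.* Only consecutive nodes conflict. View $x_j$ as the edge joining $j-\frac12$ and $j+\frac12$, so that feasible sets are matchings. The mass of a matching is the sum of $k-|i|$ over the vertices $i$ that it covers. This is maximal exactly when the covered vertices are those with $|i|<k$. The unique dominant set is thus
$$\{x_{-k+1},x_{-k+3},\dots,x_{k-1}\}.$$
For even $k$ all its gaps equal $R$, so $f\le1$. For odd $k$ its gaps alternate between $\eta$ and $\eta+2$. Both nodes bordering a long gap succeed when they send into it, so $f\ge(k-1)/2$.

*Any range.* In an $R$-feasible set, consecutive indices differ by at least 2, and never by 2 twice in a row. Choosing one node per run shows that every subset of the chain has $f\le r\le0.8K+\mathcal O(1)$.

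*Range $R$.* A dominant set contains or blocks each of the $2k-1$ nodes with positive exponent. Each active node accounts for at most five nodes. So a dominant set has at least $(2k-1)/5$ nodes.

Now take $W$ large and apply Propositions 1, 3 and 6. Up to additive terms $\mathcal O(1)$, for odd $k$,
$$\Theta(\eta-1,\sigma)\ge(0.49+1.08)K,\qquad \Theta(\beta,\sigma)\le(0.8+0.72)K\quad(\beta\ne\eta-1),$$
and for even $k$,
$$\Theta(\eta-1,\sigma)\le1.08K,\qquad \Theta(R,\sigma)\ge(0.392+0.72)K.$$
Both $1.52/1.57$ and $1.08/1.112$ are below $0.98$. For large $K$, a $0.98$-optimal policy must therefore use $\eta-1$ at every odd $k$ and avoid it at every even $k$. This requires $K/50$ thresholds. ∎

### 6.4 Proof of Theorem 4

The following comparison serves for all $c\in[0,1]$.

**Proposition 7.** *If $0\le\beta<R$ and $\beta\ell(\beta)\ge\tau_c$, then $U(\beta)<1/M(R)$.*

*Proof.* Put $k=R-\beta$, $u=k\ell$ and $x=\beta\ell$. Since $h\ge k$, $\sigma=\mu e^x$ and $\mu\ge\ell$, we have
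$$\lambda^{-h}\le e^{-u},\qquad \frac{h\mu}{1+h\sigma}\ge\frac u{1+ue^x}.$$
With (7) this gives
$$M(R)\,U(\beta)\le e^{-u}\big(1+u\,g(x)\big)\Big(1-\frac{\bar c\,u}{1+ue^x}\Big).$$
If $x\ge\ln2$, then $x>\tau_1$ and $g(x)<1$, so the right-hand side is below 1. Otherwise $e^x<2$ and $g(x)\le g(\tau_c)=1+\bar c$. The right-hand side is then at most
$$\frac{\big(1+(1+\bar c)u\big)\big(1+(2-\bar c)u\big)}{e^u(1+2u)}\le\frac{1+3u+\frac94u^2}{1+3u+\frac52u^2}<1.\qquad∎$$

For $\beta\ge R$ we have $L=U=1/M$, which strictly decreases by (6). Since $\tau_0=0$, Proposition 7 applies to every $\beta<R$ when $c=0$. Now (5) gives $\beta^*=R$.

If packets are counted by length, the bracket in (2) becomes $\mathbb E[T\,Q_{vw}(T)]$. For any $T$ with mean 1, Jensen's inequality gives
$$\mathbb E\,[Te^{-aT}]\le\mathbb E\,\frac T{1+aT}\le\frac1{1+a}.$$
This replaces (4) in the derivation of $U$. The throughput for $\beta\ge R$ is unchanged, so the same conclusion follows. ∎

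### 6.5 Proof of Theorem 5

Put $\beta_0=\eta-m$ and $\ell_0=\ell(\beta_0)$. Then $\sigma=s(\ell_0)$, and $s$ is increasing.

On $[0,\beta_0]$ we have $h=2(\eta-\beta)$. By (6) and $1/M\le\ell$,
$$\big(\ln(\lambda^{-h}/M)\big)'=2\ell-h\ell'-M'/M>0.\tag{8}$$
This is the monotonicity used in [12, Proposition 4]. The second factor of $U$ is nondecreasing, because $h$ and $\mu$ decrease. So $U$ increases on $[0,\beta_0]$.

*High rates.* If $\sigma\ge\sigma_+$, then $\beta_0\ell_0\ge\tau_c$. Since $\beta\ell$ increases, Proposition 7 gives $U(\beta)<1/M(R)$ on $[\beta_0,R)$, and hence on $[0,R)$. By (5), $\beta^*=R$.

*Low rates.* If $\sigma\le\sigma_-$, then $(\eta+25m^2)\ell_0\le\tau_c\le\tau_1$. In particular,
$$m^2\ell_0\le0.025,\qquad \sigma\le(e^{\ell_0}-1)e^{\tau_1}\le2\ell_0.$$
We show that $L(\beta_0)>U(\beta)$ for every integer $\beta\ne\beta_0$.

First let $\beta<\beta_0$. Then $h\ge h_0:=2m+2$ and $\mu\ge\ell_0$, so
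$$\frac{h\mu}{1+h\sigma}\ge h_0\ell_0-2h_0^2\ell_0^2\ge(2m+1)\ell_0\ge e^{2m\ell_0}-1.$$
Together with (8), this gives $U(\beta)<L(\beta_0)$.

Next we bound $M'/M$ from below on $[\beta_0,R]$. There $M\le1/\ell_0+\eta+4m$ by (6). Also $\lambda\ell/\mu^2\ge1/\mu\ge1/\ell_0-1$. Hence
$$\frac{M'}M\ge\ell_0\,g\big((\eta+4m)\ell_0\big)-\ell_0^2.$$
On $[0,\tau_1]$ we have $-g'\ge0.85$, and $\tau_c-(\eta+4m)\ell_0\ge21m^2\ell_0$. It follows that
$$\frac{M'}M>(1+\bar c)\ell_0+16m^2\ell_0^2\qquad\text{on }[\beta_0,R].\tag{9}$$

For $u=2m\ell_0\le0.05$ we have $\ln(1-\bar c(e^u-1))\ge-\bar cu-2u^2$. Thus
$$\ln L(\beta_0)\ge-\ln M(\beta_0)-2m(1+\bar c)\ell_0-8m^2\ell_0^2.\tag{10}$$
Let $\beta=\beta_0+j$ with $1\le j\le2m$, so that $h=2m-j$. By (6), $\ell_0-j\ell_0^2\le\ell\le\ell_0$. Therefore
$$\begin{aligned}\ln U(\beta)&\le-\ln M(\beta)-h\ell-\bar c\,h\ell(1-h\sigma)\\&\le-\ln M(\beta)-h(1+\bar c)\ell_0+2h(j+h)\ell_0^2\\&\le-\ln M(\beta)-h(1+\bar c)\ell_0+8m^2\ell_0^2.\end{aligned}\tag{11}$$
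Subtracting (11) from (10) and integrating (9) gives
$$\ln\frac{L(\beta_0)}{U(\beta)}>16(j-1)m^2\ell_0^2\ge0.$$
Finally, $U(\beta)<U(R)$ for $\beta>R$. By (5), $\beta^*=\beta_0$. ∎
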